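# Tight Lower Bounds for Newton-Type Methods in Input-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear systems are needed to solve a bound-constrained quadratic program, the basic problem of input-constrained model predictive control (MPC). A method may solve exactly any linear system built from the Hessian and from matrices of its own choice, and all its other computations are free. This model contains PANOC and semismooth Newton, splitting and interior-point methods. With $N$ variables and condition number $\kappa$, every deterministic method needs $\Omega(\min\{\sqrt\kappa,\sqrt N\})$ systems to reduce the error by a constant factor. Hence the $\sqrt N$ iteration count of interior-point methods is optimal in this model, up to a logarithm. The best dimension-independent rate is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per system, which Peaceman–Rachford splitting attains with a single factorization. For indefinite Hessians, the sublinear bound on the fixed-point residual satisfied by PANOC is optimal up to a constant.

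## I. Introduction

An MPC controller must solve an optimization problem within each sampling period, so the worst case of its solver matters. First-order methods have explicit global bounds, which deteriorate with the condition number. Newton-type methods are usually much faster in practice.

The theory behind this advantage is mostly local. The algorithm PANOC of Stella, Themelis, Sopasakis and Patrinos [1] converges superlinearly under suitable assumptions at the limit point, as do related methods [2]–[5]. Their global guarantees are of the same type as those of gradient methods. Interior-point methods depend only logarithmically on the conditioning, but their bound grows as the square root of the number of constraints.

### A. Framework and motivation

The motivation given in [1] for using curvature information is that optimal control problems are often ill-conditioned and have long horizons. We ask whether any method built on Newton systems can overcome both difficulties.

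We study the case that appears most favorable to such methods. The cost is quadratic, the constraint set is a known box, and linear systems involving the true Hessian are solved exactly. Without the constraints one system would suffice, and the same holds if the optimal active set is known.

### B. Contributions and related work

We prove three lower bounds.

1. For strongly convex problems, deterministic methods need $\Omega(\min\{\sqrt\kappa,\sqrt N\})$ linear systems. None has a better dimension-independent rate than Peaceman–Rachford splitting (Theorem 5 and Corollary 6).
2. For nonconvex problems, they need $\Omega(L\Delta/\varepsilon^2)$ systems to bring the fixed-point residual below $\varepsilon$. Here $L$ bounds the Hessian and $\Delta$ the initial gap (Theorem 8).
3. The dimension-independent bound in 1) extends to randomized methods that solve the usual Newton systems with any fixed positive backward error (Theorem 9).

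Lower bounds governed by $\sqrt\kappa$ are classical for first-order methods [6]; see [7] for a recent exact result on composite problems. They do not apply once linear systems can be solved. Bounds for second-order and proximal oracles [8], [9] hide information in unknown nonquadratic functions, while the bounds for quadratic finite sums in [8] forbid inverting the full Hessian. In the nonconvex case, bounds of order $\varepsilon^{-2}$ are known for general smooth functions [10] and for constraints accessed through a projection oracle [11]. In our setting the only unknown is a matrix.

Lower bounds for interior-point methods concern particular search directions, or iterates that stay near the central path [12]–[14]. We impose no such restriction, and our hard problems for the $\sqrt N$ bound have condition number $O(N)$. We know of no earlier bound of this order for arbitrary, adaptively chosen Newton systems.

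The proof borrows the resisting oracle of [6], the absolute value form of complementarity problems [15], and the barrier potential of [16]. The new ingredient is a parity argument. The response of a linear system to a signal is odd in that signal, whereas bound constraints also produce an even response. We build a chain in which only the even response is passed on.

Section II defines the model and recalls the upper bounds. Section III constructs the resisting oracle, and Section IV derives the lower bounds.

## II. Problem Formulation

Consider

$$
\operatorname*{minimize}_{u\in U}\ \ \ell(u)=\tfrac12\langle u,Hu\rangle+\langle c,u\rangle, \tag{1}
$$

where $H\in\mathbb R^{N\times N}$ is symmetric and $U$ is a box containing the initial guess $0$. This is the single-shooting form of a linear-quadratic control problem with scalar input and horizon $N$. Its fixed-point residual is

$$
R_\gamma(u)=\tfrac1\gamma\bigl[u-\Pi_U(u-\gamma\nabla\ell(u))\bigr].
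$$

Norms are Euclidean or spectral, and $|w|$ and $w_+=\max\{w,0\}$ act entrywise. For $\kappa>1$ we write

$$
K=\sqrt\kappa,\qquad \rho=\frac{K-1}{K+1},
$$

so that $\rho\le e^{-2/K}$ and $1/(1-\rho)\le K$. The class $\mathcal Q_N(\kappa)$ consists of the problems (1) with $U=\mathbb R^N_+$ and $K^{-1}I\preceq H\preceq KI$. Any Hessian with condition number at most $\kappa$ can be scaled into this range. The solution is denoted by $u^\star$.

### A. Newton queries

Fix an integer $q\ge1$, the *order*, and let $d=2(q^2+1)$. For an $N\times N$ matrix $H$, write $\mathbf H$ for the block diagonal matrix with $q$ copies of $H$. The main case is $q=1$, $d=4$.

**Definition 1.** A *query* is a triple $(A,B,r)$ with $A,B\in\mathbb R^{qN\times qN}$ and $r\in\mathbb R^{qN}$. A *valid answer* is a pair $(y,\mathbf Hy)$ such that

$$
(A+B\mathbf H)\,y=r. \tag{2}
$$

If $A+B\mathbf H$ is singular, the message "singular" is also valid. A *deterministic method with $T$ queries* knows $c$, $U$ and the problem class. It chooses each query, and finally an output $\hat u\in\mathbb R^N$, as an arbitrary function of the previous answers.

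When (2) is nonsingular, the valid answer is unique. Each of the following operations is one query of order one:

- a product with $H$, and hence an evaluation of $\ell$, $\nabla\ell$ or $R_\gamma$, with $A=I$, $B=0$;
- a semismooth Newton or active-set step, with $A=I-P$, $B=\gamma P$ and $P$ a generalized Jacobian of $\Pi_U$;
- an interior-point step, or an ADMM step with any penalty matrix, with $A\succeq0$, $B=I$.

Quasi-Newton updates are free. An iteration of PANOC costs at most three queries, even with exact Newton directions and any number of backtrackings, because its trial points lie on a segment along which $\nabla\ell$ is affine.

Higher orders cover systems in which $H$ appears several times, such as Levenberg–Marquardt steps. They also cover batches of systems solved in parallel. Reading all entries of $H$, or its diagonal, is not a single query.

### B. Known upper bounds

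Given $u$, let $\lambda=Hu+c$. The optimality conditions $u\ge0$, $\lambda\ge0$, $\langle u,\lambda\rangle=0$ are equivalent to

$$
u+\lambda=|u-\lambda|, \tag{3}
$$

and in that case $u=(u-\lambda)_+$.

**Proposition 2** ([17], [18]). *On $\mathcal Q_N(\kappa)$, using queries of order one:*

*(i) $T$ queries suffice to obtain $\|\hat u-u^\star\|\le K\rho^T\|u^\star\|$;*

*(ii) $O(\sqrt N\log(2N\kappa/\varepsilon))$ queries suffice to obtain $\|\hat u-u^\star\|\le\varepsilon\|u^\star\|$, for $\varepsilon\in(0,1)$.*

*Proof.* (i) Peaceman–Rachford splitting starts from $u^0=0$ and iterates

$$
w^k=(I-H)u^k-c,\qquad (I+H)u^{k+1}=|w^k|-c.
$$

Let $w^\star=(I-H)u^\star-c$. By (3),

$$
w^{k+1}-w^\star=(I-H)(I+H)^{-1}\bigl(|w^k|-|w^\star|\bigr),
$$

and the matrix on the right has norm at most $\rho$. Since $\|w^0-w^\star\|\le K\|u^\star\|$, the output $(w^T)_+$ satisfies the claim.

(ii) Let $R=K\|(-c)_+\|$. From $\langle u^\star,Hu^\star+c\rangle=0$ and $Hu^\star+c\ge0$ we get $R/\kappa\le\|u^\star\|\le R$, so we may assume $R>0$. Entries of $c$ larger than $2KR$ can be lowered to $2KR$ without changing $u^\star$. The cost then varies by at most $3KNR^2$ on the box $[0,R]^N$, which contains $u^\star$.

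Started at the center of this box, the logarithmic barrier method reaches a gap of $\varepsilon'$ times that variation in $O(\sqrt N\log(2N/\varepsilon'))$ Newton steps [18, Ch. 3]. Each step is one query. By strong convexity, $\varepsilon'=\varepsilon^2/(6N\kappa^3)$ suffices. ∎

## III. A Resisting Oracle for Linear Systems

### A. A chain of absolute values

For a unit vector $\omega\in\mathbb R^{q^2+1}$ define

$$
a(\omega)=\tfrac1{\sqrt2}(\omega,-\omega)\in\mathbb R^d,\qquad b(\omega)=|a(\omega)|.
$$

These two vectors are orthonormal. The first is odd in $\omega$ and the second is even.

Divide $\mathbb R^{dm}$ into $m$ blocks of size $d$. Given unit vectors $\omega_1,\dots,\omega_m$, let $a_t$ and $b_t$ equal $a(\omega_t)$ and $b(\omega_t)$ on block $t$ and vanish elsewhere. The *chain matrix* is

$$
M=\sum_{t=1}^{m-1}\bigl(a_{t+1}b_t^\top+b_ta_{t+1}^\top\bigr). \tag{4}
$$

It satisfies $\|M\|\le1$, $Ma_1=Mb_m=0$, and $Mb_t=a_{t+1}$ for $t<m$. Consequently, for every choice of the $\omega_t$,

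$$
\zeta^\circ=\sum_{t=1}^m\rho^{t-1}a_t\qquad\text{solves}\qquad \zeta^\circ=a_1+\rho M|\zeta^\circ|. \tag{5}
$$

A signal travels along the chain because the absolute value turns $a_t$ into $b_t$. We will choose each $\omega_t$ so that the current linear system fails to do the same.

### B. Selection of coordinates

The blocks will be placed on coordinates that are almost orthogonal to everything the method has seen. To obtain the exponent $1/2$ in $N$, the resulting errors must be controlled in the spectral norm. The next lemma is an online form of the upper barrier argument of [16].

**Lemma 3.** *In each of $k$ steps we are shown a family of at least $N/2$ vectors $\xi_i$, which may depend on our earlier choices. Each family spans a space of dimension at most $p$ and satisfies $\sum_i\xi_i\xi_i^\top\preceq I$. Then one vector can be chosen from each family so that the sum $S$ of their outer products satisfies $\|S\|\le4(p+2k)/N$ at every step.*

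*Proof.* Let $D=p+k$. Padding with zeros, assume that the ambient dimension is at least $D$. For $h>\|S\|$ let

$$
\Phi_h(S)=\sum_{j=1}^D\frac1{h-\lambda_j(S)},
$$

where the sum runs over the $D$ largest eigenvalues. We start from $S=0$, $h=4D/N$, and maintain $\|S\|<h$ and $\Phi_h(S)\le N/4$.

At a given step, restrict attention to a $D$-dimensional subspace containing the range of $S$ and the current family. Put $h'=h+4/N$ and $G=(h'I-S)^{-1}$. Then

$$
\beta:=\Phi_h(S)-\Phi_{h'}(S)\ge\tfrac4N\operatorname{tr}G^2,
$$

and therefore

$$
\sum_i\Bigl(\frac{\xi_i^\top G^2\xi_i}{\beta}+\xi_i^\top G\xi_i\Bigr)\le\frac{\operatorname{tr}G^2}{\beta}+\operatorname{tr}G\le\frac N2 .
$$

Choose a vector $\xi$ whose term is at most one. Then $\xi^\top G\xi<1$, so $\|S+\xi\xi^\top\|<h'$. By the Sherman–Morrison formula,

$$
\Phi_{h'}(S+\xi\xi^\top)=\Phi_{h'}(S)+\frac{\xi^\top G^2\xi}{1-\xi^\top G\xi}\le\Phi_h(S).
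$$

After $k$ steps, $h=4(D+k)/N$. ∎

### C. Hiding the chain

In the next result the unknown matrix in Definition 1 is called $X$. The Hessians in Section IV will be simple functions of $X$.

We fix $\omega_1$ once and for all. Let $s\in\mathbb R^N$ equal $a(\omega_1)$ on the first $d$ coordinates and vanish elsewhere.

**Proposition 4** (Resisting oracle). *Let $m\ge T+2$, $N\ge2dm$ and $\theta=80dm/N$. For every deterministic method with $T$ queries there are a chain matrix $M$ and matrices $E,F\in\mathbb R^{N\times dm}$ such that, with $X=FMF^\top$:*

*(i) $\|F\|\le1$, $Fa_1=s$ and $Xs=0$;*

*(ii) the columns of $E$ are distinct coordinate vectors, and $\|E-F\|^2\le\theta$;*

*(iii) for every 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$, applied entrywise,*

$$
\|F^\top\sigma(F\zeta)-\sigma(\zeta)\|\le3\theta\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^{dm};
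$$

*(iv) for some sequence of answers that are valid for $X$, the output $\hat u$ is such that $F^\top\hat u$ vanishes on blocks $T+2,\dots,m$.*

*Proof.* We construct the column blocks $E_t,F_t\in\mathbb R^{N\times d}$ and the vectors $\omega_t$ in order. The first block $E_1=F_1$ consists of the first $d$ coordinate vectors. Write

$$
\tilde a_t=F_t\,a(\omega_t),\qquad \tilde b_t=F_t\,b(\omega_t),\qquad X_t=\sum_{j<t}\bigl(\tilde a_{j+1}\tilde b_j^\top+\tilde b_j\tilde a_{j+1}^\top\bigr),
$$

so that $X=X_m$. We also keep a list of *stored* vectors in $\mathbb R^N$, initially empty. The *components* of $y\in\mathbb R^{qN}$ are its $q$ parts $y_i\in\mathbb R^N$.

Step $t=1,\dots,m-1$ creates block $t+1$. It uses the subspace $\mathcal S_t$ spanned by the stored vectors, the columns of $E_j$ and $F_j$ for $j\le t$, and at most $2q^2+q$ *auxiliary* vectors specified below. Let $P_t$ be the orthogonal projector onto $\mathcal S_t$. We take $d$ unused coordinate vectors as the columns of $E_{t+1}$, by a rule given later, and set

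$$
F_{t+1}=(I-P_t)E_{t+1}. \tag{6}
$$

*Answering the queries.* For $t\le T$, let $(A,B,r)$ be the $t$-th query and put $W=A+B\mathbf X_t$. There are two cases.

(a) Some nonzero $z\in\ker W$ has all its components orthogonal to $\tilde b_t$. We answer "singular" and store these components. We then create block $t+1$, with no auxiliary vectors and any $\omega_{t+1}$.

(b) Otherwise $\dim\ker W\le q$. Let $W^+$ be the pseudoinverse, and let $G_{ij}$ be the $N\times N$ blocks of $W^+B$. The auxiliary vectors are the components of a basis of $\ker W$, the components of $W^+r$, and the vectors $G_{ij}\tilde b_t$. Having formed $F_{t+1}$, consider the map

$$
\omega\longmapsto\Bigl(\bigl\langle F_{t+1}b(\omega),\,G_{ij}F_{t+1}a(\omega)\bigr\rangle\Bigr)_{i,j\le q}.
$$

It is continuous and odd, and it sends the unit sphere of $\mathbb R^{q^2+1}$ into $\mathbb R^{q^2}$. By the Borsuk–Ulam theorem it has a zero, which we take as $\omega_{t+1}$. For $q=1$ this is the intermediate value theorem on a circle. Thus

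$$
\langle\tilde b_{t+1},G_{ij}\tilde a_{t+1}\rangle=0\qquad\text{for all }i,j. \tag{7}
$$

If $A+B\mathbf X_{t+1}$ is nonsingular, let $y$ solve $(A+B\mathbf X_{t+1})y=r$ and answer $(y,\mathbf X_{t+1}y)$. If it is singular, let $y$ be a nonzero null vector and answer "singular". In both cases we store the components of $y$.

For some $\tau\in\{0,1\}$ we have $Wy=\tau r-B(\mathbf X_{t+1}-\mathbf X_t)y$. Hence, for some $z\in\ker W$,

$$
y_i=z_i+\tau(W^+r)_i-\sum_j\Bigl(\langle\tilde a_{t+1},y_j\rangle\,G_{ij}\tilde b_t+\langle\tilde b_t,y_j\rangle\,G_{ij}\tilde a_{t+1}\Bigr).
$$

Every term lies in $\mathcal S_t$ or is a multiple of some $G_{ij}\tilde a_{t+1}$. By (6) and (7), each $y_i$ is orthogonal to $\tilde b_{t+1}$.

After step $T$ the output $\hat u$ is determined, and we store it. The remaining blocks are created with no auxiliary vectors and arbitrary $\omega_t$.

*Validity of the answers.* By (6), a stored vector is orthogonal to the columns of all blocks of $F$ created afterwards. In case (a), the components of $z$ are also orthogonal to $\tilde b_t$, so $\mathbf Xz=\mathbf X_tz$. In case (b), the components of $y$ are also orthogonal to $\tilde b_{t+1}$, so $\mathbf Xy=\mathbf X_{t+1}y$. All answers are therefore valid for the final matrix $X$. Since $\hat u$ is stored before block $T+2$ is created, (iv) follows.

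The blocks $F_t$ have norm at most one and mutually orthogonal ranges, so $\|F\|\le1$. Also $Fa_1=s$ and $F^\top s=a_1$, whence $Xs=FMa_1=0$. This proves (i).

*The rule for the coordinates.* At most $qT+1\le dm$ vectors are stored, and $2q^2+q\le2d$. Hence $\dim\mathcal S_t\le3dm$.

Let $V=E-F$, whose blocks are $V_1=0$ and $V_{t+1}=P_tE_{t+1}$. Let $V_{\le t}\in\mathbb R^{N\times dm}$ consist of the first $t$ blocks followed by zeros. Put $\theta_0=\theta/2$. In step $t$ we apply the selection of Lemma 3, $d$ times in succession, to the vectors

$$
\xi_i=\tfrac1{\sqrt2}\bigl(P_te_i,\ \theta_0^{-1/2}V_{\le t}^\top e_i\bigr),
$$

indexed by the coordinates $i$ not yet used. There are always at least $N/2$ of them.

The columns of $V_{\le t}$ lie in $\mathcal S_t$, so $\xi_i$ is a linear function of $P_te_i$. The family therefore spans at most $3dm$ dimensions. Moreover, $\sum_i\xi_i\xi_i^\top\preceq I$ as long as $\|V_{\le t}\|^2\le\theta_0$.

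Lemma 3, applied to the whole construction with $p=3dm$ and $k\le dm$, bounds the sum of the chosen outer products by $20dm/N=\theta_0/2$. Looking at the first part of the chosen vectors, we get $\|V_{\le t+1}\|^2\le\theta_0$. The hypothesis thus holds by induction, and $\|V\|^2\le\theta_0$. This proves (ii).

*Proof of (iii).* Let $Z=E^\top V$, whose blocks are $E_j^\top V_t$.

- For $j<t$ they vanish, since $P_{t-1}E_j=E_j$ and $E_j^\top E_t=0$.
- The diagonal blocks equal $V_t^\top V_t$ and have norm at most $\theta_0$.
- The rows of the strictly lower block triangular part $Z'$ are the chosen vectors $V_{\le t}^\top e_i$. The second part of the $\xi_i$ gives $\|Z'\|^2/(2\theta_0)\le\theta_0/2$.

It follows that $\|Z\|\le2\theta_0=\theta$.

Let $Q=I-EE^\top$. Since $\sigma$ acts entrywise and $\sigma(0)=0$, and since $E^\top F=I-Z$,

$$
F^\top\sigma(F\zeta)=(I-Z)^\top\sigma\bigl((I-Z)\zeta\bigr)+(QF)^\top\sigma(QF\zeta).
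$$

As $\|I-Z\|\le1$, the first term is within $2\theta\|\zeta\|$ of $\sigma(\zeta)$. As $QF=-QV$, the second has norm at most $\theta\|\zeta\|$. ∎

The matrix $F$ differs from $E$ by up to $\sqrt\theta$, but the error in (iii) is only of order $\theta$. This is what allows a chain of length proportional to $\sqrt N$.

## IV. Lower Complexity Bounds

### A. Strongly convex problems

**Theorem 5** (Optimal linear rate). *Let $\kappa>1$, $T\ge0$ and*

$$
N\ge12000\,d\,K(T+K)\,\rho^{-(T+1)}. \tag{8}
$$

*For every deterministic method with $T$ queries there are a problem in $\mathcal Q_N(\kappa)$ and valid answers for which*

$$
\|\hat u-u^\star\|>\tfrac12\rho^{T+1}\|u^\star\|.
$$

*Proof.* For a symmetric $X$ with $\|X\|\le1$, consider

$$
H=(I-\rho X)(I+\rho X)^{-1},\qquad c=-s. \tag{9}
$$

This problem belongs to $\mathcal Q_N(\kappa)$. We have

$$
(A+B\mathbf H)(I+\rho\mathbf X)=(A+B)+\rho(A-B)\mathbf X. \tag{10}
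$$

A query $(A,B,r)$ on $H$ can thus be replaced by the query $(A+B,\rho(A-B),r)$ on $X$. One is singular exactly when the other is. An answer $(\tilde y,\mathbf X\tilde y)$ yields $y=\tilde y+\rho\mathbf X\tilde y$ and $\mathbf Hy=\tilde y-\rho\mathbf X\tilde y$.

We may therefore apply Proposition 4, with $m=T+1+\lceil K\rceil\le3(T+K)$. By (8),

$$
\theta K\le\rho^{T+1}/50. \tag{11}
$$

Let $\lambda=Hu^\star-s$ and $w=u^\star-\lambda$. Since $Xs=0$, we have $(I+\rho X)\lambda=(I-\rho X)u^\star-s$. Together with (3), this gives

$$
w=s+\rho X|w|,\qquad u^\star=w_+.
$$

Hence $w=F\zeta$, where $\zeta=a_1+\rho MF^\top|F\zeta|$. Subtracting (5) and using Proposition 4(iii) at $\zeta^\circ$,

$$
\|\zeta-\zeta^\circ\|\le\rho\|\zeta-\zeta^\circ\|+3\theta\|\zeta^\circ\|,
$$

so $\|\zeta-\zeta^\circ\|\le3\theta K\|\zeta^\circ\|$.

Let $u^\circ=(\zeta^\circ)_+$, which has norm $\|\zeta^\circ\|/\sqrt2$. Proposition 4(iii) for the positive part, together with (11), gives

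$$
\|F^\top u^\star-u^\circ\|\le\|\zeta-\zeta^\circ\|+3\theta\|\zeta^\circ\|\le6\sqrt2\,\theta K\|u^\circ\|\le0.17\rho^{T+1}\|u^\circ\|.
$$

Also $\|u^\star\|\le\|\zeta\|\le1.06\sqrt2\,\|u^\circ\|\le1.5\|u^\circ\|$.

Block $t$ of $u^\circ$ has norm $\rho^{t-1}/\sqrt2$. The part of $u^\circ$ on blocks $T+2,\dots,m$ therefore has norm at least

$$
\rho^{T+1}\sqrt{1-\rho^{2\lceil K\rceil}}\;\|u^\circ\|\ge\rho^{T+1}\sqrt{1-e^{-4}}\;\|u^\circ\|\ge0.99\rho^{T+1}\|u^\circ\|. \tag{12}
$$

On these blocks $F^\top\hat u$ vanishes. Consequently

$$
\|\hat u-u^\star\|\ge\|F^\top\hat u-F^\top u^\star\|\ge0.82\rho^{T+1}\|u^\circ\|>\tfrac12\rho^{T+1}\|u^\star\|.\qquad∎
$$

**Corollary 6** (Conditioning and horizon).

*(i) If a deterministic method with $T$ queries guarantees $\|\hat u-u^\star\|\le\frac16\|u^\star\|$ on $\mathcal Q_N(\kappa)$, then*

$$
T+1>\min\Bigl\{\frac{\sqrt\kappa}{2},\ \frac{\sqrt{N/d}}{500}\Bigr\}.
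$$

*(ii) Let $e_T$ be the infimum of the relative errors that deterministic methods with $T$ queries can guarantee on $\mathcal Q_N(\kappa)$ for all $N$. Then*

$$
\tfrac12\rho^{T+1}\le e_T\le K\rho^T,\qquad\text{and so}\qquad\lim_{T\to\infty}e_T^{1/T}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

*Proof.* (i) Let $K'=\min\{\sqrt\kappa,\sqrt{N/d}/250\}$ and suppose that $T+1\le K'/2$. Then $K'\ge2$. The number $\rho'=(K'-1)/(K'+1)$ satisfies

$$
(\rho')^{T+1}\ge\exp\bigl(-K'\operatorname{artanh}(1/K')\bigr)\ge\tfrac13,
$$

because $x\operatorname{artanh}(1/x)$ is decreasing and equals $\log3$ at $x=2$. The right side of (8), written for $K'$, is then at most $54000\,d\,K'^2\le N$. Theorem 5 on the subclass $\mathcal Q_N(K'^2)$ gives a relative error larger than $1/6$, a contradiction.

(ii) Combine Theorem 5 with Proposition 2(i). ∎

By Proposition 2, the bound in (i) is tight up to a logarithmic factor for all $N$ and $\kappa$. These results are compatible with local superlinear convergence, since the hard problem depends on $T$. They show that a bound on the condition number alone cannot ensure when the superlinear phase begins.

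**Remark 7** (Control interpretation). In (9), the matrix $H-I$ has rank at most $2m$. We can thus write $H=I+G^\top\Lambda G$, where $G$ has at most $2m$ rows and columns $G_0,\dots,G_{N-1}$. The hard problem has dynamics $x_{n+1}=x_n+G_nu_n$ with $x_0=0$, stage costs $\frac12u_n^2+c_nu_n$, terminal cost $\frac12\langle x_N,\Lambda x_N\rangle$, and constraints $u_n\ge0$. The weight $\Lambda$ may be indefinite, although the total cost is strongly convex. In Corollary 6(i) the state dimension is $O(\min\{\sqrt\kappa,\sqrt N\})$. We make no claim for a fixed state dimension.

### B. Nonconvex problems

Suppose that $\|H\|\le L$ and $\ell(0)-\min_U\ell\le\Delta$. Summing the line-search inequality of [1], with its parameters chosen proportional to $1/L$, shows that one of the first $T$ iterates of PANOC satisfies $\|R_\gamma\|^2=O(L\Delta/T)$. No deterministic choice of directions within our model improves this order.

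**Theorem 8** (Optimal residual bound). *There are $C_q,c_q>0$, depending only on $q$, with the following property. Let $L,\Delta>0$ and $N\ge C_q(T+2)^{3/2}$. For every deterministic method with $T$ queries there are a problem (1) on a bounded box, with $\|H\|\le L$ and $\ell(0)-\min_U\ell\le\Delta$, and valid answers for which*

$$
\|R_\gamma(\hat u)\|^2\ge c_q\frac{L\Delta}{T+2}\qquad\text{for all }\gamma\in(0,1/L].
$$

*Proof.* Put $m=T+2$, $\nu=4d$ and $\eta=1/(4\sqrt d\,(\nu+1))$. Consider

$$
H=I-\nu X,\qquad c=-\nu s,\qquad U=[0,1]^N.
$$

Queries on $H$ are again queries on $X$, so Proposition 4 applies. Choose $C_q$ large enough that

$$
24\,\nu\theta\sqrt{dm}\le\eta. \tag{13}
$$

In particular $6\nu\theta\le1$.

We have $\|H\|\le L_0:=1+\nu$. For $u\in U$, Proposition 4(ii) gives

$$
\langle u,Xu\rangle\le\|F^\top u\|^2\le2dm+2\theta\|u\|^2.
$$

Since also $\langle s,u\rangle\le dm$, the initial gap is at most $\Delta_0:=2\nu dm$.

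We claim that $\|R_1(\hat u)\|>\eta/2$. Suppose otherwise. Let $\sigma$ be the projection onto $[0,1]$, and put

$$
x=F^\top\hat u,\qquad\zeta=\nu(a_1+Mx).
$$

Then $R_1(\hat u)=\hat u-\sigma(F\zeta)$. Applying $F^\top$ and Proposition 4(iii),

$$
\|x-\sigma(\zeta)\|\le\eta/2+3\theta\|\zeta\|.
$$

As $\|\sigma(\zeta)\|\le\sqrt{dm}$, we get

$$
\|\zeta\|\le\nu(1+\|x\|)\le\nu(2+\sqrt{dm})+\tfrac12\|\zeta\|.
$$

Hence $\|\zeta\|\le4\nu\sqrt{dm}$, and (13) yields

$$
\|x-\sigma(\zeta)\|\le\eta. \tag{14}
$$

Write $\zeta=\nu\sum_t(\alpha_ta_t+\beta_tb_t)$. Here $\alpha_1=1$, $\alpha_{t+1}=\langle b_t,x\rangle$, $\beta_t=\langle a_{t+1},x\rangle$ for $t<m$, and $\beta_m=0$. We also set $\alpha_{m+1}=\langle b_m,x\rangle$.

Since $b_t\ge0$ and $\sigma(\zeta)\ge0$, inequality (14) gives $\alpha_t\ge-\eta$ for all $t$. The two halves of $b(\omega_t)$ are equal and those of $a(\omega_t)$ are opposite, so $\langle a_t,\sigma(\nu\beta_tb_t)\rangle=0$. Because $\sigma$ is nondecreasing and 1-Lipschitz,

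$$
\langle a_t,\sigma(\zeta)\rangle\ge\nu\min\{\alpha_t,0\}\ge-\nu\eta.
$$

Using (14) again, $\beta_t\ge-(\nu+1)\eta=-1/(4\sqrt d)$ for all $t$.

We now show by induction that $\alpha_t\ge1/(2\sqrt d)$, which holds for $t=1$. Block $t$ contains a coordinate $i$ with $(a_t)_i=(b_t)_i\ge1/\sqrt d$. At this coordinate,

$$
\zeta_i=\nu\,(a_t)_i\,(\alpha_t+\beta_t)\ge\frac{\nu}{4d}=1.
$$

Thus $\sigma(\zeta)_i=1$, and $\alpha_{t+1}\ge1/\sqrt d-\eta\ge1/(2\sqrt d)$. In particular $\langle b_m,x\rangle>0$. This contradicts Proposition 4(iv) and proves the claim.

The norm $\|R_\gamma(\hat u)\|$ is nonincreasing in $\gamma$ [19, Thm. 10.9], so $\|R_\gamma(\hat u)\|>\eta/2$ for all $\gamma\le1$.

For general $L$ and $\Delta$, apply the argument to the cost $(L/L_0)h^2\ell(u/h)$ on $[0,h]^N$, where $h^2=L_0\Delta/(L\Delta_0)$. The squared residual then exceeds $\eta^2L\Delta/(4L_0\Delta_0)$, which has the stated form. ∎

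### C. Randomized methods

The oracle of Section III adapts to the queries, so it does not apply to randomized methods. For these we prove the dimension-independent bound when the linear algebra has a small error.

Call a query of order one *monotone* if $A+B$ is nonsingular and $\|(A+B)^{-1}(A-B)\|\le1$. This holds whenever $A$ and $B$ are commuting positive semidefinite matrices with $A+B\succ0$. In particular, it holds for the three examples after Definition 1.

An answer is *$\delta$-accurate* if it is a pair $(y,z)$ with $Ay+Bz=r$ and $\|z-Hy\|\le\delta\|y\|$. Such an answer is exact for some matrix within distance $\delta$ of $H$.

**Theorem 9** (Randomized methods). *Let $\kappa>1$, $T\ge0$ and $\delta>0$. There is $N_0$, polynomial in $T$, $K$, $1/\delta$ and $\rho^{-(T+1)}$, such that the following holds for $N\ge N_0$. For every randomized method with $T$ monotone queries, there are a problem in $\mathcal Q_N(\kappa)$ and a rule giving $\delta$-accurate answers such that*

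$$
\|\hat u-u^\star\|>\tfrac12\rho^{T+1}\|u^\star\|
$$

*with probability at least $9/10$.*

*Proof.* Let $m=T+1+\lceil K\rceil$, and let $n$ be an integer with $N\ge4mn$. Choose disjoint sets $I_1,\dots,I_m$ of $2n$ coordinates uniformly at random. Let $a_t\in\mathbb R^N$ be supported on $I_t$, with $n$ entries equal to $1/\sqrt{2n}$ and $n$ equal to $-1/\sqrt{2n}$, in random positions. Put $b_t=|a_t|$.

Define $X$ by the sum (4), and let $X_t$ contain its first $t-1$ terms. Take $H$ as in (9), with $c=-a_1$. The computation in Theorem 5 now gives exactly $u^\star=\sum_t\rho^{t-1}(a_t)_+$.

Fix the random seed of the method. Consider the run in which query $t$ is answered as if $X$ were $X_{t+1}$. By (10), this answer is $y=(I+\rho X_{t+1})\tilde y$ and $z=(I-\rho X_{t+1})\tilde y$, where

$$
\tilde y=\tilde r+SX_{t+1}\tilde y,\qquad \tilde r=(A+B)^{-1}r,\qquad S=-\rho(A+B)^{-1}(A-B).
$$

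We may assume $r\ne0$. Since $(I+\rho X)(z-Hy)=2\rho(X-X_{t+1})\tilde y$, the answer is $\delta$-accurate whenever

$$
\epsilon_t:=\frac{\|(X-X_{t+1})\tilde y\|}{\|\tilde y\|}\le\frac{\delta}{2K^2}.
$$

We use two elementary estimates. If $x$ is determined by $a_1,\dots,a_k$ and $j>k$, then the conditional expectation of $\|x_{I_j}\|^2$ is at most $4n\|x\|^2/N$. If $x$ is determined by $a_1,\dots,a_k$ and $I_{k+1}$, then the conditional expectation of $\langle a_{k+1},x\rangle^2$ is at most $\|x\|^2/(2n-1)$.

By orthonormality,

$$
\|(X-X_{t+1})\tilde y\|^2\le\langle b_{t+1},\tilde y\rangle^2+\sum_{j\ge t+2}\|\tilde y_{I_j}\|^2.
$$

The vector $\tilde y$ is determined by $a_1,\dots,a_{t+1}$, so the first estimate applies to the sum. For the remaining term, $\|S\|\le1$ and $\|\tilde r\|\le2\|\tilde y\|$ give

$$
\frac{\langle b_{t+1},\tilde y\rangle^2}{\|\tilde y\|^2}\le8\frac{\langle b_{t+1},\tilde r\rangle^2}{\|\tilde r\|^2}+2\sum_{j\le t}\Bigl(\langle b_{t+1},Sb_j\rangle^2+\langle b_{t+1},Sa_{j+1}\rangle^2\Bigr).
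$$

Both $\tilde r$ and $S$ are determined by $a_1,\dots,a_t$. The second estimate applies to $\langle S^\top b_{t+1},a_{t+1}\rangle^2$, and the first applies to every other term. Hence

$$
\mathbb E\,\epsilon_t^2=O(1/n+mn/N).
$$

The output is determined by $a_1,\dots,a_{T+1}$. The expected fraction of $\|\hat u\|^2$ carried by $I_{T+2}\cup\dots\cup I_m$ is therefore at most $4mn/N$.

Choose $n$, and then $N_0$, polynomially large. By Markov's inequality and a union bound, with probability at least $9/10$ all answers are $\delta$-accurate and the part of $\hat u$ on these sets has norm at most $\rho^{T+1}\|\hat u\|/10$.

On this event, if $\|\hat u\|\le2\|u^\star\|$, then the estimate (12) gives $\|\hat u-u^\star\|\ge0.79\rho^{T+1}\|u^\star\|$. If $\|\hat u\|>2\|u^\star\|$, the error exceeds $\|u^\star\|$.

The answering rule returns the answer above when it is $\delta$-accurate, and the exact answer otherwise. On the event just described, it produces the run we analyzed. Averaging over the seed, some fixed problem has the stated property. ∎

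## V. Conclusions

For deterministic methods that access the Hessian through linear systems, bound-constrained quadratic programming has complexity $\min\{\sqrt\kappa,\sqrt N\}$, up to logarithmic factors. A splitting method with one factorization attains the first term, and an interior-point method attains the second. In the nonconvex case, the global residual bound of PANOC is already of optimal order. A better worst-case guarantee must therefore use something outside this model, such as the individual entries of the Hessian, a small state dimension, or randomness.

Three questions remain open: *(i)* whether randomization helps when the systems are solved exactly, or when $N$ is comparable to $\kappa$; *(ii)* whether the $\sqrt N$ bound also holds for linear programs accessed through weighted least-squares problems; and *(iii)* what the exact joint dependence on $N$, $\kappa$ and the accuracy is.
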